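# Deterministic Perturbation Sequences Cannot Match Randomized SPSA on Costs with Bounded Hessian Trace

Claude

*Autonomous unpublished manuscript*

Simultaneous perturbation stochastic approximation (SPSA) spends two cost evaluations per update, while finite differences spend at least $N+1$ on an $N$-dimensional parameter. We show that, in the worst case, this saving cannot be obtained without randomness. The setting is unconstrained minimization from exact values, with $N$ large and the trace of the Hessian bounded at each point.

For differences of convex costs with such a bound, randomized SPSA finds near-stationary points with a factor of order $N$ fewer evaluations than finite differences. For budgets up to order $N^2/\ln N$, no algorithm with $B$ random bits saves more than a factor of order $B+\ln N$.

For $\mu$-strongly convex costs with Hessian trace at most $2N\mu$, SPSA reaches a small relative accuracy $\epsilon$ in $O(N\ln(1/\epsilon))$ evaluations. Every deterministic algorithm needs order $\min\{N^{3/2}\ln(1/\epsilon)/\sqrt{\ln N},\,N^2\}$. The first term is attained up to the factor $\sqrt{\ln N}$.

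The main tool is an interpolation theorem. The values and gradients at $m$ points of any convex function with $L$-Lipschitz gradient are shared by a convex function whose Hessian has trace at most $6L\ln m$, in every dimension.

Additional Key Words and Phrases: Simulation optimization, SPSA, deterministic perturbations, oracle complexity, convex interpolation

## 1. INTRODUCTION

The SPSA algorithm of Spall [1992] perturbs all $N$ components of a parameter at once with random signs. It thereby replaces the $N+1$ or $2N$ evaluations of a Kiefer–Wolfowitz step by two. Bhatnagar et al. [2003] observed that lexicographic and Hadamard cycles of signs supply the averaging needed for convergence, and reported experiments in which these cycles did better than random signs. Further constructions appear in Chandramouli et al. [2018] and Prashanth et al. [2020]. Behind this work lies the question of whether SPSA needs randomness at all.

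Convergence alone does not settle that question. Cheaper updates give a net saving only if the step-size need not shrink with $N$. For random perturbations, the admissible step-size is governed by the trace of the Hessian, which can be far below $N$ times its largest eigenvalue. This fact underlies the dimension-free guarantees of Malladi et al. [2023] and Yue et al. [2023]. We ask whether any deterministic scheme can exploit a small trace in the same way.

The closest earlier work is Peng et al. [2026], which separates deterministic from randomized methods for nonconvex costs whose curvature is controlled by a single matrix of small trace. In that class deterministic methods still gain a polynomial factor from the small trace. Lower bounds for exact evaluations without a trace constraint are given by Kerger [2026] for nonsmooth convex costs and by Wu et al. [2026] for smooth ones.

We bound the trace at each point and let the directions of high curvature vary. Randomized SPSA keeps its full advantage on this class. By contrast, we prove that a trace bound is worth no more to a deterministic algorithm than a bound on the largest eigenvalue, up to a logarithm of the budget (Theorem 3.3 and Corollary 3.4). Table I lists the consequences. The lower bounds allow arbitrary adaptive directions, step-sizes, memory and computation.

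*Table I. Worst-case number of exact evaluations, up to constants, for large $N$ and small $\epsilon$. Assumptions (A1)–(A3) are stated in Section 2. The middle column requires $\epsilon\ge 1/N$, and the last requires $\ln(1/\epsilon)\le\sqrt N$.*

| | (A1), (A2): $\Vert\nabla J\Vert^2\le\epsilon\tau D$ | (A1), (A3): $J-\min J\le\epsilon D$ |
|---|---|---|
| Randomized SPSA (in expectation) | $1/\epsilon$ | $N\ln(1/\epsilon)$ |
| Finite differences | $N/\epsilon$ | $N^{3/2}\ln(1/\epsilon)$ |
| Lower bound, all deterministic algorithms | $N/(\epsilon\ln N)$ | $N^{3/2}\ln(1/\epsilon)/\sqrt{\ln N}$ |

Section 2 gives the framework and the upper bounds. Section 3 proves the interpolation theorem. Section 4 derives the lower bounds, Theorems 4.3 and 4.5, and discusses their scope. Section 5 concludes.

## 2. ALGORITHMS WITH RANDOMIZED AND DETERMINISTIC PERTURBATIONS

An algorithm evaluates a cost $J:\mathbb R^N\to\mathbb R$ exactly at up to $n$ points and returns a point $\hat\theta$. It is *deterministic* if each point is a Borel function of the values already seen. It *uses $B$ random bits* if it is a random choice among at most $2^B$ deterministic algorithms. Thus $B=0$ is the deterministic case, and we write $B=\infty$ for unrestricted randomization.

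Norms of vectors are Euclidean, and $Z$ is a standard Gaussian vector. The letters $c$ and $C$ denote positive absolute constants whose values may change. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. Let $\mathcal C(\tau)$ be the set of convex functions $f$ with Lipschitz gradient such that $\operatorname{tr}\nabla^2f\le\tau$ almost everywhere.

We use the following assumptions, whose constants are known to the algorithm.

(A1) $J(0)-\inf J\le D$.

(A2) $J=J_1-J_2$, where $J_i\in\mathcal C(\tau_i)$ and $\tau_1+\tau_2\le\tau$.

(A3) $J$ is $\mu$-strongly convex and $J\in\mathcal C(2N\mu)$.

Assumption (A2) allows nonconvex costs. It holds with $\tau=3\operatorname{tr}A$ when $-A\preceq\nabla^2J\preceq A$ for a fixed matrix $A$, as one sees by adding and subtracting $\theta^TA\theta/2$. It also covers costs with no such matrix of small trace. For example, the smoothed maximum $\ln\sum_i e^{\theta_i}$ lies in $\mathcal C(1)$, while any matrix dominating all its Hessians has trace at least $N/4$.

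Assumption (A3) says that the average eigenvalue of the Hessian is at most $2\mu$, although single eigenvalues may be of order $N\mu$. It implies (A2) with $\tau=2N\mu$.

**LEMMA 2.1.** *A convex function $f$ of at most quadratic growth lies in $\mathcal C(\tau)$ if and only if*
$$E f(x+sZ)\le f(x)+\tau s^2/2\qquad\text{for all }x\text{ and all }s\ge0.\tag{1}$$
*In that case $f$ is $\tau$-smooth.*

PROOF. For $t>0$ the function $f_t(x)=Ef(x+\sqrt tZ)$ is convex and infinitely differentiable. It satisfies $\partial_tf_t=\frac12\operatorname{tr}\nabla^2f_t$ and tends to $f$ locally uniformly as $t\to0$. If $f\in\mathcal C(\tau)$, then $\operatorname{tr}\nabla^2f_t\le\tau$, and integration in $t$ gives (1).

Conversely, (1) gives $f_{t+s}\le f_t+\tau s/2$. Hence $\operatorname{tr}\nabla^2f_t\le\tau$ and $0\preceq\nabla^2f_t\preceq\tau I$. In the limit both $f$ and $\tau\|x\|^2/2-f$ are convex, so $f$ is $\tau$-smooth. The trace bound passes to the limit in the sense of distributions, and therefore holds almost everywhere. □

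In particular, a cost satisfying (A2) is $\tau$-smooth.

### 2.1 Convergence Analysis of Randomized SPSA

Let $\Delta(0),\Delta(1),\ldots$ be independent and uniform on $\{\pm1\}^N$. Starting from $\theta(0)=0$, set
$$\theta(i+1)=\theta(i)-a\,\frac{Y_i^+-Y_i^-}{2\delta}\,\Delta(i).\tag{2}$$
For this algorithm we also allow evaluation errors: $Y_i^\pm$ may be any number within $\nu$ of $J(\theta(i)\pm\delta\Delta(i))$.

The length of the step in (2) depends on its direction, so (1) does not apply directly. The next lemma handles this dependence.

**LEMMA 2.2.** *Let $\varphi\in\mathcal C(\tau)$ satisfy $\varphi\ge0$ and $\varphi(0)=0$. Let $\Delta$ be uniform on $\{\pm1\}^N$, and let $S$ be a random variable with $|S|\le|\langle\Delta,w\rangle|+b$ for a fixed vector $w$ and a number $b\ge0$. Then*
$$E\varphi(S\Delta)\le110\,\tau(\|w\|^2+b^2).$$

PROOF. By (1), $E\varphi(sZ)\le\tau s^2/2$. Since $\varphi$ is nonnegative and $\tau$-smooth, $\|\nabla\varphi\|^2\le2\tau\varphi$. The Gaussian Poincaré inequality then gives
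$$\operatorname{Var}\varphi(sZ)\le s^2E\|\nabla\varphi(sZ)\|^2\le\tau^2s^4.$$
Realize $\Delta$ as the sign vector of $Z$, so that $E[Z\mid\Delta]=\sqrt{2/\pi}\,\Delta$. As $\varphi^2$ is convex, Jensen's inequality yields
$$E\varphi(s\Delta)^2\le\tfrac54(\pi/2)^2\tau^2s^4\le4\tau^2s^4.$$

Put $\sigma=\|w\|+b$. By Hoeffding's inequality, the event $(j-1)\sigma<|S|\le j\sigma$ has probability at most $2e^{-(j-1)^2/2}$. On this event $\varphi(S\Delta)\le\varphi(j\sigma\Delta)+\varphi(-j\sigma\Delta)$. The Cauchy–Schwarz inequality gives
$$E\varphi(S\Delta)\le4\sqrt2\,\tau\sigma^2\sum_{j\ge1}j^2e^{-(j-1)^2/4}\le55\,\tau\sigma^2.\qquad\square$$

**THEOREM 2.3.** *Assume* (A1) *and* (A2). *Let $a=1/(440\tau)$ and $\zeta=\tau N\delta/2+\nu/\delta$. If $\hat\theta$ is drawn uniformly from $\theta(0),\ldots,\theta(t-1)$, then*
$$E\|\nabla J(\hat\theta)\|^2\le\frac{880\,\tau D}{t}+4\zeta^2.$$
*Under* (A1) *and* (A3), *with $\tau=2N\mu$,*
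$$EJ(\theta(t))-\min J\le De^{-t/(880N)}+2\zeta^2/\mu.$$

PROOF. Condition on the past, and write $\theta=\theta(i)$ and $g=\nabla J(\theta)$. By smoothness, the quotient in (2) is within $\zeta$ of $\langle\Delta(i),g\rangle$. Since $J_2$ is convex,
$$J(\theta+d)\le J(\theta)+\langle g,d\rangle+\varphi(d),\qquad\varphi(d)=J_1(\theta+d)-J_1(\theta)-\langle\nabla J_1(\theta),d\rangle.$$
By Lemma 2.2, the conditional expectation of $J(\theta(i+1))-J(\theta)$ is at most
$$-a\|g\|^2+a\zeta\|g\|+110\tau a^2(\|g\|^2+\zeta^2)\le-\tfrac a2\|g\|^2+2a\zeta^2.$$
Summing over $i$ proves the first claim. For the second, insert $\|g\|^2\ge2\mu(J(\theta)-\min J)$ and iterate. □

With exact evaluations, $\zeta$ is made negligible by taking $\delta$ small.

### 2.2 Kiefer–Wolfowitz Algorithms

The deterministic benchmark is classical.

**THEOREM 2.4.** *For every $n$ there are deterministic algorithms that achieve*
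$$\|\nabla J(\hat\theta)\|^2\le\frac{C\tau D}{1+n/N}\quad\text{under (A1) and (A2),}$$
$$J(\hat\theta)-\min J\le CDe^{-cn/N^{3/2}}\quad\text{under (A1) and (A3).}$$

PROOF. Let $t=\lfloor n/(N+1)\rfloor$. If $t=0$, return $0$ and use $\|\nabla J(0)\|^2\le2\tau D$.

Otherwise, suppose first that $t$ exact gradients are available. Gradient descent with step $1/\tau$ meets a point with $\|\nabla J\|^2\le2\tau D/t$. Under (A3), the accelerated gradient method has error at most $2D(1-\sqrt{\mu/\tau})^t$, with $\tau=2N\mu$ [Nesterov 2004, Sections 1.2.3 and 2.2.1].

Forward differences estimate a gradient from $N+1$ values with error at most $\tau\delta\sqrt N/2$. Because $J$ is $\tau$-smooth, the resulting $t$ iterates converge to the exact ones as $\delta\to0$, uniformly over the class. It remains to choose $\delta$ small and, in the first case, to return the point with the smallest estimated gradient. □

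## 3. A CONSTRUCTION OF COSTS WITH SMALL HESSIAN TRACE

The Hessian of an $L$-smooth convex function can have trace $NL$. We now show that $m$ observations never force a trace above order $L\ln m$.

Convex interpolation under a bound on the largest eigenvalue is characterized in Azagra and Mudarra [2017] and Taylor et al. [2017]. To control the trace we combine two familiar devices. One is the $\ell_p$ norm with $p$ of order $\ln m$, as in Nemirovski's inequality [Dümbgen et al. 2010]. The other is the iteration that produces the least excessive majorant in optimal stopping [Shiryaev 1978].

**LEMMA 3.1.** *Given $m\ge3$ and unit vectors $u_1,\ldots,u_m$, there is $\psi\in\mathcal C(12\ln m)$ such that*
$$\max_i\langle u_i,x\rangle^2\le\psi(x)\le e\|x\|^2\qquad\text{for all }x.$$

PROOF. Let $p=2\ln m>2$, $S(x)=\sum_i|\langle u_i,x\rangle|^p$ and $\psi=S^{2/p}$. This function is convex, and the two inequalities hold because $m^{2/p}=e$.

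Where $S>0$, concavity of $s\mapsto s^{2/p}$ and Hölder's inequality give
$$\operatorname{tr}\nabla^2\psi\le2(p-1)S^{2/p-1}\sum_i|\langle u_i,x\rangle|^{p-2}\le2(p-1)m^{2/p}\le12\ln m.$$
The set $\{S=0\}$ is a proper subspace, and $\nabla\psi$ is continuous across it. Hence $\nabla\psi$ is Lipschitz. □

**LEMMA 3.2.** *Let $\varphi:\mathbb R^N\to\mathbb R$ be convex, and let $b_1,\ldots,b_m\in\mathcal C(\tau)$ satisfy $b_s\ge\varphi$. Then there is $f\in\mathcal C(\tau)$ with $\varphi\le f\le\min_sb_s$.*

PROOF. Define
$$(Tg)(x)=\sup_{r\ge0}\{Eg(x+rZ)-\tau r^2/2\}.$$
The operator $T$ preserves order and convexity, and $Tg\ge g$. By Lemma 2.1, $Tb_s=b_s$. Thus $T^j\varphi$ increases to a convex function $f$ with $\varphi\le f\le\min_sb_s$. In particular, $f$ has at most quadratic growth.

By monotone convergence,
$$Ef(x+rZ)-\tau r^2/2=\lim_j\{E(T^j\varphi)(x+rZ)-\tau r^2/2\}\le\lim_j(T^{j+1}\varphi)(x)=f(x).$$
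Lemma 2.1 now shows that $f\in\mathcal C(\tau)$. □

We say that two functions *agree* at a point if their values and gradients there are equal.

**THEOREM 3.3.** *Let $F$ be $L$-smooth on $\mathbb R^N$, and let $x_1,\ldots,x_m$ be any points, $m\ge3$.*

(a) *If $F$ is convex, some $f\in\mathcal C(6L\ln m)$ agrees with $F$ at every $x_s$.*

(b) *If $F$ is bounded below, some $J$ satisfying* (A2) *with $\tau=25L\ln m$ agrees with $F$ at every $x_s$ and has $\inf J\ge\inf F$.*

PROOF. (a) Write $g_s=\nabla F(x_s)$ and $\ell_s(x)=F(x_s)+\langle g_s,x-x_s\rangle$. An $L$-smooth convex function satisfies
$$F(x_s)\ge\ell_t(x_s)+\|g_t-g_s\|^2/(2L)$$
[Nesterov 2004, Theorem 2.1.5]. Let $u_{st}$ be a unit vector in the direction of $g_t-g_s$, chosen arbitrarily if $g_t=g_s$. Then
$$\ell_t(x)-\ell_s(x)\le\langle g_t-g_s,x-x_s\rangle-\frac{\|g_t-g_s\|^2}{2L}\le\frac L2\langle u_{st},x-x_s\rangle^2.$$
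Let $\psi_s$ be the function of Lemma 3.1 for $u_{s1},\ldots,u_{sm}$. We obtain
$$\max_t\ell_t(x)\le b_s(x):=\ell_s(x)+\tfrac L2\psi_s(x-x_s),\qquad b_s\in\mathcal C(6L\ln m).\tag{3}$$
Apply Lemma 3.2 with $\varphi=\max_t\ell_t$. The resulting $f$ satisfies $0\le f(x)-\ell_s(x)\le eL\|x-x_s\|^2/2$, so it agrees with $F$ at $x_s$.

(b) Write $F=F_1-F_2$ with $F_2=L\|x\|^2/2$. Then $F_1$ is convex and $2L$-smooth. Let $\ell^i_s$ and $\psi^i_s$ be the objects of part (a) for $F_i$. Let $f_2\in\mathcal C(6L\ln m)$ be the interpolant constructed there for $F_2$, so that $f_2(x)\le\ell_s^2(x)+\frac L2\psi^2_s(x-x_s)$.

Let $u_s$ be a unit vector in the direction of $g_s=\nabla F(x_s)$. Smoothness gives
$$\inf F\le F(x_s)-\frac{\|g_s\|^2}{2L}\le F(x_s)+\langle g_s,x-x_s\rangle+\frac L2\langle u_s,x-x_s\rangle^2.$$
Add this to the bound on $f_2$, and use (3) for $F_1$. It follows that the convex function $\varphi=\max\{\max_t\ell^1_t,\ f_2+\inf F\}$ is bounded above by
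$$\ell^1_s(x)+L\psi^1_s(x-x_s)+\tfrac L2\psi^2_s(x-x_s)+\tfrac L2\langle u_s,x-x_s\rangle^2$$
for each $s$. These functions lie in $\mathcal C(19L\ln m)$. Lemma 3.2 gives $f_1\in\mathcal C(19L\ln m)$ that agrees with $F_1$ at every $x_s$ and satisfies $f_1\ge f_2+\inf F$. Take $J=f_1-f_2$. □

*Remark.* The logarithm in (a) cannot be removed. Take $F=\|x\|^2/2$ and the points $0,e_1,\ldots,e_N$. A convex function agreeing with $F$ at these points satisfies $f(0)=0$ and $f(x)\ge\max_i\langle e_i,x\rangle-1/2$. Then (1) forces $\tau\ge(E\max_iZ_i)^2\sim2\ln N$.

**COROLLARY 3.4.** *Consider an algorithm with $n$ evaluations and $B<\infty$ random bits, and put $m=2^B(n+1)+2$. Let $F$ be $L$-smooth and bounded below. There is a cost $J$ satisfying* (A2) *with $\tau=25L\ln m$ such that:*

- *for every seed, the algorithm has the same run on $J$ as on $F$;*
- *$J$ agrees with $F$ at $0$ and at every possible output, and $\inf J\ge\inf F$.*

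*If $F$ is $\mu$-strongly convex, $J$ may instead be chosen $\mu$-strongly convex and in $\mathcal C(N\mu+6L\ln m)$, with $\min J=\min F$.*

PROOF. Collect the queries and outputs of all runs on $F$, together with $0$, and apply Theorem 3.3(b). By induction on the queries, each run is unchanged.

In the strongly convex case, add the minimizer of $F$ to the collection. Apply Theorem 3.3(a) to $F-\mu\|x\|^2/2$, and add the quadratic back. The gradient of $J$ vanishes at the minimizer of $F$, so the minima coincide. □

The corollary places no restriction on $n$ or $N$, and it remains true if the algorithm also observes gradients.

## 4. LOWER BOUNDS FOR ALGORITHMS WITH LIMITED RANDOMNESS

By Corollary 3.4, it suffices to find hard smooth costs without regard to their trace. We use costs built from a chain of hidden directions, in the tradition of Guzmán and Nemirovski [2015] and Carmon et al. [2020]. Fixing one direction after each batch of order $N$ evaluations is the device of Wu et al. [2026]. Throughout this section, $N$ exceeds a sufficiently large absolute constant.

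Put $M=\lfloor N/20\rfloor$ and $\eta=4\sqrt{\ln N/N}$. Let $V=(v_1,\ldots,v_K)$ be orthonormal, with $K\le N/4$. Write $z_i=\langle v_i,x\rangle$, and let $P_j$ be the projection onto the orthogonal complement of $v_1,\ldots,v_j$. Call $x$ *$j$-admissible* if
$$|z_j|\le\|P_jx\|\qquad\text{and}\qquad|z_l|\le\eta\|P_jx\|\ \text{ for all }l>j.$$
We consider families of costs $F_V$ with one of the following properties.

(P.1) There are Borel functions $\Phi_j$, independent of $V$, such that $F_V(x)=\Phi_j(z_1,\ldots,z_j,\|x\|)$ for every $j$-admissible $x$ with $z_j=0$.

(P.2) The same identity holds for every $j$-admissible $x$.

**LEMMA 4.1.** *Let $n<KM$.*

(a) *Under* (P.1), *for every deterministic algorithm there is $V$ such that the output on $F_V$ is orthogonal to $v_K$.*

(b) *Under* (P.2), *for every randomized algorithm there is $V$ such that the output on $F_V$ is $K$-admissible with probability at least $1/2$.*

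PROOF. Add idle queries so that the output is the last of exactly $KM$ queries. Divide these into $K$ stages of length $M$. If $v$ is uniform on the unit sphere of a subspace of dimension $d\ge N/2$, then for fixed $w$
$$\Pr(|\langle v,w\rangle|>\eta\|w\|)\le2e^{-d\eta^2/2}\le2N^{-4}\tag{4}$$
[Ball 1997, Lemma 2.2].

(a) In stage $j$, answer each query with $\Phi_j(z_1,\ldots,z_{j-1},0,\|x\|)$. At the end of the stage, choose a unit vector $v_j$ orthogonal to $v_1,\ldots,v_{j-1}$ and to the queries of that stage. These conditions leave a subspace of dimension at least $N/2$. By (4) and a union bound, we can also require $|\langle v_j,x\rangle|\le\eta\|P_{j-1}x\|$ for all earlier queries $x$.

Once $V$ is complete, every query of stage $j$ is $j$-admissible and has $z_j=0$. All the answers were therefore values of $F_V$.

(b) Fix the seed and draw $V$ uniformly. In stage $j$, answer with $\Phi_j(z_1,\ldots,z_j,\|x\|)$. The queries of stage $j$ then depend only on $v_1,\ldots,v_j$. Given these vectors, each later $v_l$ is uniform on the unit sphere of the range of $P_j$. By (4), all the admissibility conditions with $l>j$ hold except with probability at most $2/N$.

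Now condition on $v_1,\ldots,v_{j-1}$. Orthonormalize the vectors $P_{j-1}x$ of stage $j$ as they arrive, inserting a new direction from the range of $P_{j-1}$ whenever one is dependent. This gives $w_1,\ldots,w_M$, where $w_t$ is determined by $\langle v_j,w_1\rangle,\ldots,\langle v_j,w_{t-1}\rangle$.

By rotation invariance, applied successively, the numbers $\langle v_j,w_t\rangle$ are distributed as the first $M$ coordinates of a uniform unit vector in dimension at least $N/2$. Their sum of squares has mean at most $1/10$. By concentration on the sphere, it exceeds $1/2$ with probability at most $e^{-cN}$. Otherwise every query of the stage has $z_j^2\le\|P_{j-1}x\|^2/2$, that is, $|z_j|\le\|P_jx\|$.

With probability at least $1/2$, then, every query is admissible for its stage, and the simulated run is the true run on $F_V$. Averaging over the seed and then selecting $V$ proves the claim. □

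### 4.1 Nonconvex Costs

**LEMMA 4.2.** *There are absolute constants $c_0$ and $L_0$ with the following property. For $K\le c_0N/\ln N$, there is a family of $L_0$-smooth costs satisfying* (P.2) *such that $F_V(0)-\inf F_V\le3K$ and $\|\nabla F_V(x)\|\ge1/200$ at every $K$-admissible $x$.*

PROOF. Let $\vartheta=1/400$. Let $u$ be the convolution of $\max\{\min\{t,4\vartheta-t\},\,t-2\}$ with a fixed even, infinitely differentiable probability density supported on $[-\vartheta,\vartheta]$. Then $|u'|\le1$, $|u''|\le C$ and $0\le t-u(t)\le2$. Moreover,
$$u(t)=t\ \text{ for }t\le\vartheta,\qquad u(t)\le2\vartheta\ \text{ for }t\le1,\qquad u(t)<-\tfrac13\ \text{ for }\tfrac12\le t\le\tfrac32.$$
Define
$$G(x)=\sum_{l=1}^K\int_0^{z_l}(t-u(t))\,dt,\qquad\gamma(x)=\|x-\nabla G(x)\|=\Big(\sum_lu(z_l)^2+\|P_Kx\|^2\Big)^{1/2}.$$
Then $0\le G\le2\sqrt K\|x\|$, $\|\nabla G\|\le2\sqrt K$ and $0\preceq\nabla^2G\preceq2I$. The function $\gamma$ is 1-Lipschitz.

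Fix an infinitely differentiable $\chi:[0,\infty)\to[0,1]$ with $|\chi'|\le4$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. On the open set $\{\gamma<1/3\}$, no $z_l$ lies in $[1/2,3/2]$. There, let $i(x)$ be the first index with $z_i<1$, if one exists. This index, and whether it exists, are locally constant, and $|z_{i(x)}|\le1/2$. Set
$$H(x)=\chi(4\gamma(x))\,z_{i(x)}$$
where $\gamma<1/3$ and $i(x)$ exists, and set $H=0$ elsewhere.

The function $H$ is infinitely differentiable, with $|H|\le1/2$ and $\|\nabla H\|\le9$. Its Hessian is bounded in operator norm by an absolute constant. Indeed, the cutoff varies only where $1/8\le\gamma\le1/4$, and there $\nabla^2(\gamma^2)$ is diagonal with bounded entries in any orthonormal basis extending $V$.

With $R=22\sqrt K$, let
$$F_V(x)=\tfrac12\|x\|^2-\chi(\|x\|/R)\,G(x)-H(x)/100.$$
The product rule and the bounds on $G$ show that the middle term has gradient of norm at most $10\sqrt K$ and Hessian of operator norm at most $C$. Hence $F_V$ is $L_0$-smooth. Also $F_V(0)=0$ and $F_V\ge-2K-1/200$. Since $\gamma(x)\ge\|x\|-2\sqrt K$, the function $H$ vanishes near every $x$ with $\|x\|\ge R/2$.

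To check (P.2), let $x$ be $j$-admissible. If $\|x\|\ge R$, then $F_V(x)=\|x\|^2/2$. Otherwise $|z_l|\le\eta R\le\vartheta$ for $l>j$, provided $c_0$ is small. These indices contribute nothing to $G$, and
$$\gamma^2=\sum_{l\le j}u(z_l)^2+\|P_jx\|^2.$$
If $\gamma<1/3$, then $|z_j|\le\|P_jx\|<1$, so $i(x)\le j$. Every term of $F_V(x)$ is thus determined by $z_1,\ldots,z_j$ and $\|x\|$.

Finally, let $x$ be $K$-admissible. There are three cases.

- If $\|x\|\ge R/2$, then $\|\nabla F_V\|\ge11\sqrt K-10\sqrt K\ge1$.
- If $\|x\|<R/2$ and $\gamma\ge1/8$, then $\|\nabla F_V\|\ge1/8-9/100>1/200$.
- If $\gamma<1/8$, then $|z_K|\le\gamma$, so $i=i(x)$ exists. Both cutoffs equal $1$ near $x$, and $\langle v_i,\nabla F_V\rangle=u(z_i)-1/100\le-1/200$. □

**THEOREM 4.3.** *Let $N$ be sufficiently large, $n\le cN^2/\ln N$ and $\tau,D>0$. For every algorithm with $n$ evaluations and $B$ random bits, $0\le B\le\infty$, there is a cost satisfying* (A1) *and* (A2) *on which, with probability at least $1/2$,*
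$$\|\nabla J(\hat\theta)\|^2\ \ge\ \frac{c\,\tau D}{(1+n/N)\,\min\{N,\ B+\ln N\}}.\tag{5}$$

PROOF. Put $K=\lfloor n/M\rfloor+1$ and $\Lambda=\min\{N,B+\ln N\}$. The substitution $J\mapsto\alpha J(\beta\,\cdot)$ multiplies $D$ by $\alpha$, $\tau$ by $\alpha\beta^2$ and squared gradients by $\alpha^2\beta^2$. Rescaling the algorithm accordingly, we may assume that $D=3K$ and $\tau=50L_0\Lambda$.

Lemmas 4.1(b) and 4.2 give a cost $F_V$ satisfying (A1) on which $\|\nabla F_V(\hat\theta)\|\ge1/200$ with probability at least $1/2$.

If $\Lambda=N$, take $J=F_V$. Adding and subtracting $L_0\|x\|^2/2$ shows that it satisfies (A2) with constant $3NL_0\le\tau$. Otherwise take the cost $J$ of Corollary 3.4, for which $\ln m\le B+2\ln N\le2\Lambda$. In both cases (5) follows, since $\tau D\le C(1+n/N)\Lambda$. □

### 4.2 Strongly Convex Costs

A convex cost cannot be switched off locally, so the later directions must be hidden differently. The functions $W_i$ below adapt the wall of Bubeck et al. [2019]. We use one wall for each link of the chain, with geometrically decreasing slopes.

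**LEMMA 4.4.** *Let $k$ be an integer with $2\le k\le K$ and $\eta\le1/(3k)$. There is a family of $\frac12$-strongly convex, $9k^2$-smooth costs satisfying* (P.1) *such that $F_V(0)-\min F_V\le10k$ and*
$$F_V(x)-\min F_V\ge k\,16^{-K/k}\qquad\text{whenever }z_K=0.$$

PROOF. Let $r_i=(1-1/k)^{i-1}$ and $\bar x_i=\sum_{l\le i}r_lv_l$, with $\bar x_0=0$. Note that $\sum_{l\ge i}r_l\le kr_i$ and $\sum_{l\ge i}r_l^2\le kr_i^2$. Writing $y_i=\langle v_i,y\rangle$, define
$$W_i(y)=\max\{\langle w,y\rangle:\ \|w\|\le1,\ w=P_iw,\ |\langle w,v_l\rangle|\le\eta\text{ for }l>i\},$$
$$q_i(y)=\tfrac12\|y-\bar x_{i-1}\|^2+3kr_i(r_i/2-y_i)+2kr_iW_i(y),$$
$$Q=\max_{i\le K}q_i,\qquad F_V(x)=\min_y\Big\{Q(y)+\tfrac{9k^2}2\|x-y\|^2\Big\}.$$
The function $Q$ is 1-strongly convex. Its Moreau envelope $F_V$ is therefore $9k^2$-smooth and strongly convex with modulus $9k^2/(9k^2+1)\ge1/2$, and $\min F_V=\min Q$.

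*The two estimates.* We have $W_i(\bar x_K)\le\eta kr_i\le r_i/3$. Hence
$$q_i(\bar x_K)\le kr_i^2\big(\tfrac12-\tfrac32+\tfrac23\big)<0,$$
and $\min F_V\le0$. If $z_K=0$, then $Q\ge q_K$ and $W_K\ge0$ give
$$F_V(x)\ge\min_t\Big\{3kr_K(r_K/2-t)+\tfrac{9k^2}2t^2\Big\}=\tfrac{3k-1}2r_K^2\ge k\,16^{-K/k}.$$
Next, $F_V(0)\le Q(0)\le2k$. Averaging $q_1,\ldots,q_k$ gives
$$Q(y)\ge\tfrac12(\|y\|-\sqrt k)_+^2-3\sqrt k\|y\|\ge-\tfrac{15}2k.$$
Thus $F_V(0)-\min F_V\le10k$.

*Property* (P.1). Let $x$ be $j$-admissible with $z_j=0$. Let $U$ be the span of $v_1,\ldots,v_j,x$, and let $\Pi$ be the projection onto $U$. Every $w\in U$ satisfies
$$|\langle w,v_l\rangle|\le\eta\|P_jw\|\qquad\text{for }l>j.\tag{6}$$

Fix $i\le j$. If $w$ is feasible in the definition of $W_i$, then so is $\Pi w$, by (6). Hence $W_i(\Pi y)\le W_i(y)$, and consequently $q_i(\Pi y)\le q_i(y)$. It follows that
$$F_V(x)\ge\Phi:=\min_{y\in U}\Big\{\max_{i\le j}q_i(y)+\tfrac{9k^2}2\|x-y\|^2\Big\}.$$
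For $y\in U$, the maximum defining $W_i(y)$ may be restricted to $w\in U$, where the constraints with $l>j$ are automatic. Use the orthonormal basis of $U$ formed by $v_1,\ldots,v_j$ and, if $P_jx\ne0$, the direction of $P_jx$. In this basis $\Phi$ depends only on $z_1,\ldots,z_{j-1}$ and $\|x\|$.

It remains to show that $F_V(x)\le\Phi$. Let $y\in U$ attain $\Phi$. We claim that $y_j\le t:=r_j/(3k)$. As functions of the coordinate $y_j$ on $U$, the $q_i$ with $i<j$ are convex and even, and so is $q_j+3kr_jy_j$. If $y_j>t$, lowering $y_j$ to $t$ would therefore raise $\max_{i\le j}q_i$ by at most $3kr_j(y_j-t)$. It would lower the quadratic term by
$$\tfrac{9k^2}2(y_j^2-t^2)>3kr_j(y_j-t),$$
contradicting minimality.

Put $s=\|P_jy\|$. By (6), $W_j(y)=s$ and $|y_l|\le s/(3k)$ for $l>j$. Also $W_i(y)\le s$ for $i>j$. Let $p_i$ be $q_i(y)$ with $W_i(y)$ replaced by $s$. For $j\le i<K$,
$$\begin{aligned}p_{i+1}-p_i&=\tfrac12r_i^2-\tfrac{3k}2(r_i^2-r_{i+1}^2)+(3k-1)r_iy_i-3kr_{i+1}y_{i+1}-2r_is\\&\le-r_i^2+(3k-1)r_iy_i-r_is.\end{aligned}$$
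The middle term of the last line is at most $r_j^2$ when $i=j$, and at most $r_is$ when $i>j$. Hence $q_i(y)\le p_i\le p_j=q_j(y)$ for all $i>j$. Thus $Q(y)=\max_{i\le j}q_i(y)$, and $F_V(x)\le\Phi$. □

**THEOREM 4.5.** *Let $N$ be sufficiently large, $n\le cN^2$ and $\mu,D>0$. For every deterministic algorithm with $n$ evaluations, there is a cost satisfying* (A1) *and* (A3) *on which*
$$J(\hat\theta)-\min J\ \ge\ cD\exp\Big(-\frac{Cn\sqrt{\ln N}}{N^{3/2}}\Big).$$

PROOF. Take
$$k=\big\lfloor\sqrt{N/(216\ln N)}\big\rfloor,\qquad K=\max\{k,\ \lfloor n/M\rfloor+1\}.$$
Then $\eta\le1/(3k)$ and $2\le k\le K\le N/4$. By rescaling, we may assume that $\mu=1/2$ and $D=10k$.

Lemmas 4.1(a) and 4.4 give a cost $F_V$ satisfying (A1) on which the error is at least $(D/10)16^{-K/k}$. Apply the strongly convex case of Corollary 3.4, with $m=n+3\le N^2$. The resulting cost $J$ has the same initial gap and the same final error. Its Hessian has trace at most
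$$N/2+108k^2\ln N\le N=2N\mu,$$
so (A3) holds. Finally, $K/k\le1+Cn\sqrt{\ln N}/N^{3/2}$. □

### 4.3 Discussion on the Performance of Algorithms

Theorem 4.3 nearly matches the upper bounds at both ends of the range of $B$. For $B=0$, finite differences are optimal among deterministic algorithms up to a factor $\ln N$. For $B=\infty$ and $N\le n\le cN^2/\ln N$, recursion (2) is optimal among all algorithms up to a constant.

In between, the worst-case saving over finite differences is at most of order $B+\ln N$. A lexicographic or Hadamard cycle has $B=0$, and a generator with a 31-bit seed has $B\le31$. Keeping the full $N$-fold saving requires at least order $N$ random bits.

Theorem 4.5 shows that a gap remains for strongly convex costs that are well conditioned on average, and that it affects the linear rate itself. After $n=\lfloor cN^2\rfloor$ evaluations, SPSA with small $\delta$ has expected relative error $e^{-\Omega(N)}$. Every deterministic algorithm has relative error at least $e^{-O(\sqrt{N\ln N})}$ on some cost.

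These are worst-case statements in which the hard cost depends on the algorithm. They do not conflict with the favorable experiments of Bhatnagar et al. [2003] on particular queueing networks. They concern exact evaluations, such as those of a deterministic model or a fixed sample path. Fresh simulation noise is itself a source of random bits and is not covered. The hard costs also have no prescribed modulus of continuity for the Hessian.

## 5. CONCLUSIONS

Deterministic cycles reproduce the averaging that makes SPSA converge, but they do not reproduce its worst-case efficiency under a pointwise bound on the Hessian trace. The reason is Theorem 3.3. On any set of $m$ points, a cost of small trace can imitate one that is curved in every direction, at a price of only $\ln m$. Within the budgets of Section 4 and up to logarithms, the best deterministic algorithms need $N$ times as many evaluations as SPSA under (A2), and at least $\sqrt N$ times as many under (A3).

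Three questions remain open here. We have not shown that (5) is attained for intermediate values of $B$. The explicit lower bounds stop near $N^2$ evaluations, although Corollary 3.4 transfers any stronger bound for smooth costs. Finally, it would be useful to know how much regularity of the Hessian lets a deterministic sequence recover the advantage of random signs.
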